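# Minimax estimation of the volume of a convex polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson point process of intensity $\lambda\ge1$ is observed on an unknown polytope in $\mathbb R^d$, $d\ge2$, with volume at most one and at most $k\ge d+2$ facets. We show that the minimax root mean squared error for the volume is $\lambda^{-1}k\log(1+\sqrt D/k)$, up to factors depending only on $d$. Here $D$ is the largest expected number of vertices of the convex hull of the data over the class. The upper bound does not require knowledge of $\lambda$. It follows that the unbiased estimator of Baldin and Reiß is rate-optimal precisely when $D=O(k^2)$, which for $d=2,3$ means $k\gtrsim(\log\lambda)^{d-1}$. For fixed $k$ and $\lambda\to\infty$, the minimax error is asymptotically equal to $\frac12(d-1)(k-d-1)\lambda^{-1}\log\log\lambda$. For known $\lambda$, a single estimator attains twice this value for every fixed $k$ and remains rate-optimal over convex bodies.

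## 1 Introduction

The volume of a convex set can be recovered from random points more accurately than the set itself. This goes back to Korostelev and Tsybakov (1993) and Gayraud (1997), who correct the volume of a set estimator by sample splitting. Baldin and Reiß (2016) consider a Poisson point process (PPP) of intensity $\lambda$ on a convex body $C\subseteq\mathbb R^d$, that is,
$$X_1,\dots,X_N\overset{i.i.d.}{\sim}U(C),\qquad N\sim\mathrm{Poiss}(\lambda|C|).$$
Let $\hat C$ be the convex hull of the points and $N_\partial$ the number of its vertices. They prove that
$$\hat\vartheta_{oracle}=|\hat C|+N_\partial/\lambda$$
is unbiased with variance $\mathbb E[N_\partial]/\lambda^2$, the smallest possible among estimators unbiased for all convex bodies. Its root mean squared error (RMSE) has the minimax order $\lambda^{-(d+3)/(2d+2)}$. In their Remark 3.3 they note that the RMSE drops to $\lambda^{-1}(\log\lambda)^{(d-1)/2}$ when $C$ is a polytope; see also Baldin (2017, Lemma 5.5). For $n$ uniform points in a polytope with $r$ vertices inside the unit cube, Brunel (2016) estimates the set, and hence its volume, with error $O(r\log n/n)$. These bounds leave open whether a logarithm is needed for the volume, and how the error must grow with the complexity of the polytope.

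We answer both questions when complexity is measured by the number of facets. Let $d\ge 2$, and let $\mathbf P_k$ be the class of polytopes with at most $k$ facets and volume in $(0,1]$. Write $R_k(\lambda)$ for the minimax RMSE over $\mathbf P_k$ and $D_k(\lambda)$ for the supremum of $\mathbb E[N_\partial]$ over $\mathbf P_k$. Our main result, Theorem 4.3, states that for all $k\ge d+2$ and $\lambda\ge1$
$$R_k(\lambda)\asymp\frac k\lambda\log\Big(1+\frac{\sqrt{D_k(\lambda)}}k\Big),\tag{1.1}$$
with constants depending only on $d$. The worst-case RMSE of $\hat\vartheta_{oracle}$ is $\sqrt{D_k(\lambda)}/\lambda$, so (1.1) determines how far this estimator can be improved. For $d+2\le k\le\lambda^{1/(2d)}$ the formula becomes
$$\lambda R_k(\lambda)\asymp\begin{cases}k\log\big(1+\sqrt{(\log\lambda)^{d-1}/k}\,\big),&d=2,3,\\ k\log\log\lambda,&d=4,5,\\ k\log(k\log\lambda),&d\ge6.\end{cases}\tag{1.2}$$
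Thus, on polygons with $k\gtrsim\log\lambda$ sides, $\hat\vartheta_{oracle}$ is rate-optimal including its logarithm. From dimension six on, it loses a power of $k$ in the range of (1.2).

The lower bound is proved in Section 3, for known $\lambda$. We remove randomly placed caps from a fixed body and control the resulting mixture by its second moment. This scheme is familiar from sparse Gaussian models, where linear functionals show an elbow like that in (1.1); see Cai and Low (2004) and Collier, Comminges and Tsybakov (2017). The obstacle here is that caps overlap: a triangle does not have four disjoint ones. In Section 2 we use a Fourier argument to show that suitably chosen random caps of an arbitrary convex body overlap little on average.

The matching estimator is constructed in Section 4 and does not use $\lambda$. It fits a polytope with about $k^2$ facets to half of the data, although the true set has only $k$, and corrects its volume with the other half.

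Section 5 treats fixed $k\ge d+2$ and $\lambda\to\infty$. Theorem 5.2 gives the exact constant; in particular, the parametric rate is unattainable even for the area of a quadrilateral. (An iterated logarithm also occurs for piecewise constant isotonic signals, see Gao, Han and Zhang, 2020.) For known $\lambda$, Theorem 5.3 provides an estimator that adapts to $k$ at the price of a factor two. No estimator whose error on simplices is $o(\lambda^{-1}\log\log\lambda)$ can avoid this factor. The proofs of Lemma 2.1 and Proposition 5.1 are given in the Appendix.

## 2 Digression on caps of convex bodies

A convex body is a compact convex set with non-empty interior, and $\mathbf C$ is the class of those with volume at most one. Constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d$, unless a subscript indicates otherwise. We write $\mathcal N(A)$ for the number of points in $A$ and put
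$$\|Z\|_C=\mathbb E_C[Z^2]^{1/2},\qquad \rho_k(T)=\sup_{C\in\mathbf P_k}\big\|T-|C|\big\|_C,\qquad R_k(\lambda)=\inf_T\rho_k(T).$$
The infimum runs over all estimators, which may depend on $k$ and $\lambda$.

By the Mecke formula,
$$\nu_\lambda(C):=\mathbb E_C[N_\partial]=\lambda\,\mathbb E_C\big[|C\setminus\hat C|\big]\le\lambda|C|.$$
We use two known bounds, due to Bárány and Larman (1988) and Dwyer (1988); for the Poisson versions see Theorem 3.2 and Remark 3.3 in Baldin and Reiß (2016). For all convex bodies $C$ and all simplices $S$ with $\lambda|S|\ge2$,
$$\nu_\lambda(C)\lesssim(\lambda|C|)^{(d-1)/(d+1)},\qquad\nu_\lambda(S)\asymp\log^{d-1}(\lambda|S|).\tag{2.1}$$
If $C$ is a finite union of convex bodies $C_i$, then $\hat C$ contains the hull of the points in each $C_i$. Therefore
$$\nu_\lambda(C)\le\sum_i\nu_\lambda(C_i).\tag{2.2}$$

A *cap* is an intersection of $C$ with a closed half-space that has positive volume. It is *empty* if its interior contains no point of the process. The *wet part* $C(t)$ is the union of all caps of volume at most $t$, a compact set. At intensity $1/t$, each point of $C(t)$ lies outside $\hat C$ with probability at least $e^{-1}$. Hence
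$$|C(t)|\le e\,t\,\nu_{1/t}(C),\qquad t>0.\tag{2.3}$$

**Lemma 2.1.** *For all $k\ge d+1$ and $\lambda>0$ we have $D_k(\lambda)\lesssim k^{\lfloor d/2\rfloor}\log^{d-1}(2+\lambda)$. The reverse inequality holds if $k\le\lambda^{1/(2d)}$.*

We parametrise caps by vectors $y\in\mathbb R^d$. Put
$$h(y)=\max_{x\in C}\langle y,x\rangle,\qquad\ell_y(x)=h(y)-\langle y,x\rangle,\qquad C_y=\{x\in C:\ell_y(x)\le1\}.$$
Unless it is all of $C$, the cap $C_y$ has outer normal $y$ and width $1/\|y\|$. The next inequality takes the place of disjointness.

**Proposition 2.2.** *For every convex body $C$ and every bounded Borel set $Y\subseteq\mathbb R^d$,*
$$\int_C\big|\{y\in Y:x\in C_y\}\big|^2\,dx\lesssim|Y|.$$

*Proof.* Fix a real Schwartz function $\varphi$ with $\varphi^{(d)}(s)=e^{1-s}$ for $s\ge0$. Then $\varphi^{(d)}(s)=\int_{\mathbb R} g(\xi)e^{i\xi s}d\xi$, where $g(\xi)$ is $\xi^d$ times a Schwartz function. For $x\in C$ we have $\ell_y(x)\ge0$ for all $y$, and so
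$$\big|\{y\in Y:x\in C_y\}\big|\le\int_Y\varphi^{(d)}(\ell_y(x))\,dy=\int_{\mathbb R} g(\xi)\,G_\xi(\xi x)\,d\xi,$$
where $G_\xi(z)=\int_Ye^{i\xi h(y)}e^{-i\langle y,z\rangle}dy$. By Plancherel's theorem, $\int_{\mathbb R^d}|G_\xi(\xi x)|^2dx=(2\pi/|\xi|)^d|Y|$. By Minkowski's inequality, the $L^2(C)$-norm of the left-hand side is therefore at most
$$|Y|^{1/2}\int_{\mathbb R}|g(\xi)|\,(2\pi/|\xi|)^{d/2}\,d\xi.$$
The integral is finite because $g$ vanishes to order $d$ at zero. ∎

Suppose that all caps $C_y$, $y\in Y$, have volume at least $t>0$ and lie in a compact set $\Omega\subseteq C$. Then $Y$ is bounded, and the Cauchy–Schwarz inequality gives $t|Y|\lesssim|\Omega|^{1/2}|Y|^{1/2}$. That is,
$$|Y|\lesssim|\Omega|/t^2.\tag{2.4}$$

For a facet $F$ of $\hat C$, let $v_F$ be the volume of the part of $C$ beyond the hyperplane of $F$. Sums over $F$ are zero if $|\hat C|=0$. Part (a) of the next lemma is in the spirit of the facet bounds of Bárány (1989) and the moment bounds of Clarkson and Shor (1989). Part (b) says that two independent random caps overlap, on average, as if they were drawn from about $\nu_\lambda(C)/\tau^{d-1}$ disjoint sets.

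**Lemma 2.3.** *Let $C$ be a convex body with $\lambda|C|\ge1$.*

*(a) For a PPP on $C$ of intensity $\mu=\lambda/2$, we have $\mathbb E\big[\sum_Fe^{\mu v_F/2}\big]\lesssim\nu_\lambda(C)$.*

*(b) There is $c_0=c_0(d)\ge1$ with the following property. If $\nu_\lambda(C)\ge c_0$ and $1\le\tau\le\lambda|C|$, then some random cap $H$ of volume $t=\tau/\lambda$ satisfies*
$$\int_C\mathbb P(x\in H)^2\,dx\le c_0\,\tau^{d-1}\,t/\nu_\lambda(C).$$

*Proof.* For a unit vector $u$, let $V_u(w)$ be the volume of the cap with outer normal $u$ and width $w$. Let $A_u(w)=V_u'(w)$ be the area of its base and $w_u$ the inverse function of $V_u$. For $0<t\le|C|$ set
$$Y(t)=\{y:|C_y|\ge t\},\qquad J(t)=|Y(t)|=\frac1d\int_{S^{d-1}}w_u(t)^{-d}\,du.$$
For $w\le w'$, the cap of width $w'$ contains a double cone of total height $w'$ over the section at depth $w$. Hence $A_u(w)\le d\,V_u(w')/w'$. Integration gives $V_u(w)/w\le d\,V_u(w')/w'$, and therefore
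$$J(t')\le J(t)\le d^d\,(t'/t)^d\,J(t'),\qquad t\le t'\le|C|.\tag{2.5}$$

Draw $y$ uniformly from $Y(t)$, and let $H\subseteq C_y$ be the cap of volume exactly $t$ with outer normal $y$. By Proposition 2.2, the function $p(x)=\mathbb P(x\in H)$ satisfies
$$\int_Cp^2\lesssim1/J(t).\tag{2.6}$$
Since $\int p=t$ and $p$ vanishes outside $C(t)$, the Cauchy–Schwarz inequality yields $t^2\lesssim|C(t)|/J(t)$. Taking $t=1/\lambda$ and using (2.3), we obtain
$$\lambda^{-1}J(1/\lambda)\lesssim\nu_\lambda(C).\tag{2.7}$$

Now let the intensity be $\mu\in\{\lambda/2,\lambda\}$. Almost surely each facet is spanned by $d$ points whose hyperplane cuts off an empty cap. We apply the multivariate Mecke formula and the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Corollary 3.2.3 and Theorem 7.2.7). The latter integrates first over $d$-tuples in a hyperplane, with Jacobian proportional to the area of the simplex they span. This area is at most that of the section, so
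$$\mathbb E\Big[\sum_Fe^{\mu v_F/2}\Big]\lesssim\mu^d\int_{S^{d-1}}\!\int e^{-\mu V_u(w)/2}A_u(w)^{d+1}\,dw\,du\lesssim\mu^d\int_0^{|C|}e^{-\mu v/2}v^dJ(v)\,dv.$$
In the second step we substituted $v=V_u(w)$ and used $A_u(w)\lesssim v/w_u(v)$. By (2.5), $v^dJ(v)\lesssim(\lambda^{-d}+v^d)J(1/\lambda)$. The right-hand side is thus $\lesssim\lambda^{-1}J(1/\lambda)$, and (a) follows from (2.7).

Almost surely, $N_\partial$ is at most $d$ plus $d$ times the number of facets. The case $\mu=\lambda$ therefore gives $\nu_\lambda(C)\lesssim1+\lambda^{-1}J(1/\lambda)$. Once $\nu_\lambda(C)$ exceeds a suitable constant, the summand $1$ may be dropped, and (2.5) shows $\nu_\lambda(C)\lesssim\tau^{d-1}tJ(t)$. Together with (2.6), this proves (b). ∎

## 3 Oracle case: lower bounds for known intensity

For a convex body $K$, let $\mathbf C_r(K)$ be the class of convex bodies obtained by intersecting $K$ with at most $r$ half-spaces. It contains $K$. Our lower bounds rest on the following constrained risk inequality, of the type introduced by Brown and Low (1996).

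**Proposition 3.1.** *Let $K$ be a convex body, $r\in\mathbb N$, $\tau\ge1$ and $0<\varepsilon\le1$. Suppose that*
$$4c_0\,r^2\tau^{d-1}e^\tau\le\varepsilon\,\nu_\lambda(K).\tag{3.1}$$
*Then every estimator $T$ satisfies*
$$e^{\varepsilon/2}\big\|T-|K|\big\|_K+\sup_{C\in\mathbf C_r(K)}\big\|T-|C|\big\|_C\ge\Big(1-\frac\varepsilon2\Big)\frac{r\tau}\lambda.$$

*Proof.* Put $t=\tau/\lambda$ and $\delta=4c_0\tau^{d-1}/\nu_\lambda(K)$, so that $r^2\delta e^\tau\le\varepsilon$. Condition (3.1) implies $\nu_\lambda(K)\ge c_0$. Since $\nu_\lambda(K)\le\lambda|K|$, it also implies $rt\le|K|/2$.

Take the random cap $H$ of $K$ from Lemma 2.3(b), and let $p(x)=\mathbb P(x\in H)$. We have $\mathbb E[\int_Hp]=\int p^2\le\delta t/4$, so the event $\{\int_Hp\le\delta t/2\}$ has probability at least $1/2$. Let $H_1,\dots,H_r$ be independent copies of $H$ conditioned on this event, and let $q(x)=\mathbb P(x\in H_1)$. Then $q\le2p$, and hence
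$$\int_{H_i}q\le\delta t\quad\text{almost surely}.\tag{3.2}$$
Let $U=\bigcup_iH_i$ and let $C$ be the closure of $K\setminus U$. Then $C\in\mathbf C_r(K)$. Bonferroni's inequality and (3.2) give
$$\mathbb E|U|\ge rt-\tbinom r2\delta t\ge(1-\varepsilon/2)\,rt.$$

The likelihood ratio of $\mathbb P_C$ with respect to $\mathbb P_K$ is $L_U=e^{\lambda|U|}\mathbf 1(\mathcal N(U)=0)$. Let $\bar L$ be its average over $U$, and let $U'$ be an independent copy of $U$. Then $\mathbb E_K[\bar L^2]=\mathbb E[e^{\lambda|U\cap U'|}]$. Given $U'$, the variables $|H_i\cap U'|$ are independent and take values in $[0,t]$. Their mean is $\int_{U'}q\le r\delta t$, by (3.2). Convexity of the exponential function yields
$$\mathbb E_K[\bar L^2]\le\big(1+r\delta(e^\tau-1)\big)^r\le\exp(r^2\delta e^\tau)\le e^\varepsilon.$$
We may assume that the risks in the statement are finite. Then
$$\mathbb E|U|=\mathbb E_K\big[\bar L\,(|K|-T)\big]+\mathbb E\big[\mathbb E_C[T-|C|]\big],\tag{3.3}$$
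and the Cauchy–Schwarz inequality completes the proof. ∎

Choosing $r$ and $\tau$ suitably gives a local bound at every convex body.

**Theorem 3.2.** *For every convex body $K$ with $\lambda|K|\ge1$ and every integer $s\ge1$,*
$$\inf_T\sup_{C\in\mathbf C_s(K)}\big\|T-|C|\big\|_C\gtrsim\frac1\lambda+\frac s\lambda\log\Big(1+\frac{\sqrt{\nu_\lambda(K)}}s\Big).$$

*Proof.* First apply (3.3) with $U$ a fixed cap of volume $1/(2\lambda)$, for which $\mathbb E_K[L_U^2]=e^{1/2}$. This gives the term $1/\lambda$.

Put $\nu=\nu_\lambda(K)$ and $\nu'=\nu/(4c_0e^d)$. Since $s\log(1+\sqrt\nu/s)\le\sqrt\nu$, we are done if $\nu'<1$. Otherwise choose
$$r=\min\big(s,\lfloor\sqrt{\nu'}\rfloor\big),\qquad\tau=1+d^{-1}\log(\nu'/r^2).$$
As $\tau^{d-1}e^\tau\le e^{d\tau}$, condition (3.1) holds with $\varepsilon=1$. If $s\le\sqrt{\nu'}$, then $r=s$ and $\tau\gtrsim\log(1+\sqrt\nu/s)$. If $s>\sqrt{\nu'}$, then $r\tau\gtrsim\sqrt\nu$. In both cases Proposition 3.1 gives the claim. ∎

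To remain inside $\mathbf P_k$, we need a nearly extremal polytope that leaves a fixed share of the $k$ facets unused. We obtain it from the cutting lemma of Chazelle and Friedman (1990); see Matoušek (2002, Section 6.5). Given $k$ hyperplanes and $1<b\le k$, it subdivides $\mathbb R^d$ into $O(b^d)$ cells. Each cell is an intersection of at most $d+1$ half-spaces, and its interior meets at most $k/b$ of the hyperplanes.

**Theorem 3.3.** *For all $k\ge d+2$ and $\lambda\ge1$,*
$$R_k(\lambda)\gtrsim\frac k\lambda\log\Big(1+\frac{\sqrt{D_k(\lambda)}}k\Big).$$

*Proof.* Put $b=2d+4$ and $s=\lceil(k-d-1)/2\rceil$. Then $k/b\le(k-d-1)/2\le s\le k$. Choose $P\in\mathbf P_k$ with $\nu_\lambda(P)\ge D_k(\lambda)/2$.

We claim that $P$ is a union of $O(1)$ members of $\mathbf P_{k-s}$. For $k<b$, triangulate $P$. For $k\ge b$, apply the cutting lemma to $k$ hyperplanes that include the facet hyperplanes of $P$. Each full-dimensional intersection of $P$ with a cell has at most $d+1+\lfloor k/b\rfloor\le k-s$ facets, which proves the claim.

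By (2.2), some $K\in\mathbf P_{k-s}$ has $\nu_\lambda(K)\gtrsim D_k(\lambda)$. Moreover $\mathbf C_s(K)\subseteq\mathbf P_k$. If $\lambda|K|\ge1$, apply Theorem 3.2. Otherwise $D_k(\lambda)\lesssim1$, and it suffices to apply Theorem 3.2 with $s=1$ to a simplex of volume one. ∎

## 4 Unknown intensity: a rate-optimal estimator

Suppose a preliminary set $Q$ is available. Fresh observations allow us to estimate $|C\setminus Q|$, so this part costs only variance. They carry no direct count for $Q\setminus C$, which costs bias. We therefore look for a set $Q$ such that $\lambda|Q\setminus C|$ is roughly the square root of $\lambda|C\setminus Q|$.

Split the points by independent fair coin tosses into two independent PPPs $\mathcal N'$ and $\mathcal N''$ of intensity $\mu=\lambda/2$. Let $\hat C'$ be the convex hull of $\mathcal N'$. If $|\hat C'|=0$, put $Q=\emptyset$. Otherwise, for $m\ge d+1$, let $Q_m$ be a polytope of minimal volume among those that contain $\hat C'$ and have at most $m$ facets. It exists by compactness, and we fix a measurable choice. Write $a_m=|Q_m|$.

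For an integer $M\ge d+1$, set $\sigma=(a_M-a_{3M})/M$. Let $\hat m$ be the smallest minimiser of $a_m+\sigma m$ over $M\le m\le3M$, and put $Q=Q_{\hat m}$. Our estimator is
$$\tilde\vartheta_M=\frac{\mathcal N''(\mathbb R^d)+1}{\mathcal N''(Q)+1}\,|Q|.$$
The correction factor has the form used by Baldin and Reiß (2016) for the convex hull. Averaging over the coin tosses removes the randomisation without increasing the risk.

**Lemma 4.1.** *Let $|\hat C'|>0$ and $S=\sum_Fe^{\mu v_F/2}$, the sum running over the facets of $\hat C'$. Every polytope $P\supseteq\hat C'$ with at most $m$ facets satisfies*
$$\mu|C\setminus P|\le2dm\log\Big(1+\frac S{dm}\Big).$$

*Proof.* Let $u$ be the outer normal of a facet of $P$, and let $z$ be a vertex of $\hat C'$ maximising $\langle u,\cdot\rangle$. By Carathéodory's theorem, $u$ is a non-negative combination of the outer normals of at most $d$ facets of $\hat C'$ through $z$. A point $x$ beyond the given facet of $P$ satisfies $\langle u,x-z\rangle>0$, so it lies beyond one of these facets of $\hat C'$.

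Thus $|C\setminus P|\le\sum_{F\in\mathcal F}v_F$ for a set $\mathcal F$ of at most $dm$ facets. Padding with zeros to $dm$ terms and using Jensen's inequality, we get
$$\exp\Big(\frac{\mu}{2dm}\sum_{F\in\mathcal F}v_F\Big)\le\frac{dm+S}{dm}.\qquad∎$$

**Theorem 4.2.** *For all $d+1\le k\le M$, $C\in\mathbf P_k$ and $\lambda>0$,*
$$\lambda^2\,\mathbb E_C\big[(\tilde\vartheta_M-|C|)^2\big]\lesssim1+(k^2+M)\log^2\Big(1+\sqrt{\nu_\lambda(C)/M}\Big).$$

*Proof.* Put
$$a=\mu|C\cap Q|,\qquad b=\mu|C\setminus Q|,\qquad g=\mu|Q\setminus C|,\qquad n=a+b=\mu|C|.$$
Since $C$ competes in the definition of $a_M$, we have $|Q|\le|C|$. Hence $g\le b\le n$.

*Step 1: the set $Q$.* Let $|\hat C'|>0$. The definition of $\hat m$ gives $\sigma(\hat m-M)\le a_M-a_{\hat m}\le\sigma M$. Hence $\hat m\le2M$; if $\sigma=0$, then $\hat m=M$. The polytope $Q\cap C$ contains $\hat C'$ and has at most $\hat m+k\le3M$ facets. Using the definition of $\hat m$ again, and then $a_M\le|C|$, we find
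$$|Q\setminus C|\le a_{\hat m}-a_{\hat m+k}\le\sigma k\le\frac kM\,|C\setminus Q_{3M}|.$$
Lemma 4.1 now yields
$$b\le6dM\log(1+S/M),\qquad g\le6dk\log(1+S/M).$$
The function $\psi(x)=\log^2(1+\sqrt x)$ is increasing and concave. It satisfies $\log(1+x)\le3\psi(x)$ and $\log^2(1+x)\le4\psi(x)$. Therefore
$$g^2+b\lesssim(k^2+M)\,\psi(S/M).\tag{4.1}$$

*Step 2: the conditional risk.* Given $\mathcal N'$, the counts $A=\mathcal N''(Q)$ and $B=\mathcal N''(C\setminus Q)$ are independent Poisson variables with means $a$ and $b$. Moreover,
$$\mu(\tilde\vartheta_M-|C|)=g\Big(1+\frac B{A+1}\Big)+\frac{a(B-b)}{A+1}+b\,\frac{a-A-1}{A+1}.$$
We have $\mathbb E[(A+1)^{-4}]\lesssim(1+a)^{-4}$ and $\mathbb E[(a-A-1)^4]\lesssim(1+a)^2$. Applying the Cauchy–Schwarz inequality to the last term, we obtain
$$\mu^2\,\mathbb E\big[(\tilde\vartheta_M-|C|)^2\,\big|\,\mathcal N'\big]\lesssim(g^2+b)\Big(1+\frac b{1+a}\Big)^2\le(1+n)^4.\tag{4.2}$$
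This settles the case $\lambda|C|<1$, so assume $\lambda|C|\ge1$.

*Step 3: conclusion.* On the event $\mathcal G=\{|\hat C'|\ge|C|/2\}$ we have $b\le a$. By (4.1), (4.2), Jensen's inequality and Lemma 2.3(a), its contribution is $\lesssim(k^2+M)\psi(\nu_\lambda(C)/M)$.

By (2.1) and Markov's inequality, there is $n_0=n_0(d)$ with the following property: the hull of a PPP on $C$ with at least $n_0$ expected points covers half of $C$ with probability at least $1/2$. If $n\ge n_0$, then $\mathcal N'$ is a superposition of $\lfloor n/n_0\rfloor$ independent such processes. Thus $\mathbb P(\mathcal G^c)\le2^{-\lfloor n/n_0\rfloor}$ for all $n$. By (4.2), the contribution of $\mathcal G^c$ is bounded. ∎

The choice $M=k^2$ gives the main result.

**Theorem 4.3.** *For all $d\ge2$, $k\ge d+2$ and $\lambda\ge1$,*
$$R_k(\lambda)\asymp\rho_k(\tilde\vartheta_{k^2})\asymp\frac k\lambda\log\Big(1+\frac{\sqrt{D_k(\lambda)}}k\Big).$$
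*If moreover $k\le\lambda^{1/(2d)}$, then (1.2) holds.*

*Proof.* Combine Theorems 3.3 and 4.2. The summand $1$ in Theorem 4.2 is absorbed, because a simplex of volume $1/\lambda$ shows that $D_k(\lambda)\ge1-e^{-1}$. Formula (1.2) then follows from Lemma 2.1. ∎

**Remark 4.4.** With $z=\sqrt{D_k(\lambda)}/k$, we have
$$\rho_k(\hat\vartheta_{oracle})/R_k(\lambda)\asymp z/\log(1+z).$$
So the unbiased estimator is rate-optimal exactly when $D_k(\lambda)=O(k^2)$. By Lemma 2.1, for $d=2,3$ this is equivalent to $k\gtrsim(\log\lambda)^{d-1}$. For $d\ge4$ and $\lambda\to\infty$, it fails throughout the range $k\le\lambda^{1/(2d)}$. By (2.1), it holds in every dimension once $k\gtrsim\lambda^{(d-1)/(2d+2)}$. We do not determine $D_k(\lambda)$ explicitly for $k>\lambda^{1/(2d)}$, and we do not address the cost of computing $Q_m$.

## 5 Fixed number of facets: exact constant and adaptive estimator

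From now on, $Q_m$ and $a_m$ are computed from the full sample, with $a_m=0$ if $|\hat C|=0$. Put
$$\gamma_m=(d-1)(m-d-1).$$
In a polytope with $n$ expected points, each facet of $Q_m$ can cut off an empty cap of volume up to about $(d-1)\lambda^{-1}\log\log n$. However, at least $d+1$ facets of $Q_m$ are large, and these cut off much less. This leads to the following bound, proved in the Appendix.

**Proposition 5.1.** *Let $d+1\le m\le M$, $C\in\mathbf P_M$ and $n=\lambda|C|$. If $n$ exceeds a constant depending only on $d$ and $M$, then*
$$\Big\|\big(\lambda(|C|-a_m)-\gamma_m\log\log n\big)_+\Big\|_C\lesssim_M\log\log\log n.$$

**Theorem 5.2.** *For every fixed $k\ge d+2$,*
$$\lim_{\lambda\to\infty}\frac{\lambda\,R_k(\lambda)}{\log\log\lambda}=\frac{(d-1)(k-d-1)}2.$$
*The limit is attained by the following estimator, which does not use $\lambda$:*
$$\vartheta^*_k=a_k\Big(1+\frac{\gamma_k}2\,\frac{\log\log(N+3)}{N+3}\Big).$$

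*Proof.* Let $K$ be a simplex of volume one, $r=k-d-1$ and $\tau=(1-\varepsilon)(d-1)\log\log\lambda$, where $0<\varepsilon<1$. By (2.1), condition (3.1) holds for large $\lambda$. Also $\mathbf C_r(K)\subseteq\mathbf P_k$. We apply Proposition 3.1 and let $\varepsilon\downarrow0$. For any estimators $T_\lambda$ this gives
$$\liminf_{\lambda\to\infty}\frac\lambda{\log\log\lambda}\big(\rho_{d+1}(T_\lambda)+\rho_k(T_\lambda)\big)\ge\gamma_k.\tag{5.1}$$
Since $\rho_{d+1}\le\rho_k$, the lower bound follows.

For the upper bound, let $C\in\mathbf P_k$ and $n=\lambda|C|$. The limits below are for $n\to\infty$ and are uniform in $C$. As $a_k\le|C|$, Proposition 5.1 gives
$$\Big\|\lambda(a_k-|C|)+\frac{\gamma_k}2\log\log n\Big\|_C\le\Big(\frac{\gamma_k}2+o(1)\Big)\log\log n.$$
Furthermore,
$$\lambda(\vartheta_k^*-a_k)=\frac{\gamma_k}2\log\log n\cdot\frac{a_k}{|C|}\cdot\frac{n\log\log(N+3)}{(N+3)\log\log n}.$$
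The factor $a_k/|C|$ lies in $[0,1]$ and tends to one in $L^2$, by Proposition 5.1. The last factor tends to one in $L^2$ by Poisson concentration. Hence $\lambda\|\vartheta^*_k-|C|\|_C\le(\gamma_k/2+o(1))\log\log n$. For bounded $n$ the left-hand side is bounded, because $\vartheta_k^*\lesssim_k|C|$. Since $n\le\lambda$, the claim follows. ∎

An attractive feature of $\hat\vartheta_{oracle}$ is that it needs no information about the shape of $C$. For known $\lambda$, this feature can be kept.

**Theorem 5.3.** *There is an estimator $\check\vartheta$, depending on $\lambda$ but not on $k$, such that for large $\lambda$*
$$\sup_{C\in\mathbf C}\big\|\check\vartheta-|C|\big\|_C\lesssim\lambda^{-(d+3)/(2d+2)},$$
*and for every fixed $k\ge d+1$*
$$\lim_{\lambda\to\infty}\frac{\lambda\,\rho_k(\check\vartheta)}{\log\log\lambda}=\gamma_k.$$
*Conversely, if $\rho_{d+1}(T_\lambda)=o(\lambda^{-1}\log\log\lambda)$, then $\liminf_{\lambda\to\infty}\lambda\rho_k(T_\lambda)/\log\log\lambda\ge\gamma_k$ for every fixed $k\ge d+2$.*

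*Proof.* The converse is (5.1). It therefore suffices to prove the upper bounds for $\check\vartheta$. Put $\Lambda=\log\log\lambda$ and
$$T_M=\min_{d+1\le m\le M}\big(a_m+\gamma_m\Lambda/\lambda\big),\qquad Z_M=\sum_{m=d+1}^M\big(\lambda(|C|-a_m)-\gamma_m\Lambda\big)_+.$$
For $k\le M$ and $C\in\mathbf P_k$ we have
$$-Z_M\le\lambda(T_M-|C|)\le\gamma_k\Lambda.$$
For fixed $M$, Proposition 5.1 shows that $\sup_{C\in\mathbf P_M}\|Z_M\|_C=o(\Lambda)$; when $\lambda|C|$ is bounded, use $Z_M\le M\lambda|C|$. Let $M=M(\lambda)$ tend to infinity so slowly that this remains true. Then $\lambda\rho_k(T_M)\le(\gamma_k+o(1))\Lambda$ for each $k$.

Let $\delta=\lambda^{-(d+3)/(2d+2)}$. Define $\check\vartheta$ as the point of $[\hat\vartheta_{oracle}-\delta,\hat\vartheta_{oracle}+\delta]$ closest to $T_M$. The bound over $\mathbf C$ follows from (2.1). With $W=\lambda\big|\hat\vartheta_{oracle}-|C|\big|$, we also have
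$$\lambda\big|\check\vartheta-|C|\big|\le\lambda\big|T_M-|C|\big|+(W-\lambda\delta)_+\le\lambda\big|T_M-|C|\big|+W^2/(\lambda\delta).$$
Since $\lambda\delta$ is a positive power of $\lambda$, it remains to bound $\mathbb E_C[W^4]$ by a power of $\log\lambda$, uniformly over $\mathbf P_k$.

Let $x=9\log\lambda$ and $\Omega=C(x/\lambda)$. By (2.3) and Lemma 2.1, $\lambda|\Omega|\lesssim_k\log^d\lambda$. By Lemma 6.1 below, with probability $1-O_k(\lambda^{-8})$ no cap of volume $x/\lambda$ is empty. On this event every point of $C$ outside the interior of $\hat C$ lies in $\Omega$, so $W\le\mathcal N(\Omega)+\lambda|\Omega|$. On the complement we use $W\le N+\lambda$ and the Cauchy–Schwarz inequality. Together these give $\mathbb E_C[W^4]\lesssim_k\log^{4d}\lambda$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 2.1

A simple polytope with at most $k$ facets has $O(k^{\lfloor d/2\rfloor})$ vertices, by the upper bound theorem (McMullen, 1970). Its barycentric subdivision has $d!$ simplices per vertex, so (2.1) and (2.2) give the upper bound. A general $C\in\mathbf P_k$ is a limit of simple polytopes $C'\supseteq C$, obtained by small generic shifts of its facets. Conditioning on $\mathcal N(C'\setminus C)=0$ shows that $\nu_\lambda(C)\le e^{\lambda|C'\setminus C|}\nu_\lambda(C')$, so the bound extends to $C$.

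For the lower bound, a simplex suffices when $k$ is bounded. We may thus assume that $k$, and with it $\lambda$, is large. Put $q=\lfloor d/2\rfloor$ and $m=\lfloor k/d\rfloor$. Let $P$ be the product of $q$ regular $m$-gons of unit area, with a further factor $[0,1]$ if $d$ is odd. Then $P\in\mathbf P_k$, and $P$ has at least $m^q$ vertices.

At each vertex, take the parallelepiped spanned by the initial quarters of the $d$ edges. These sets lie in $P$ and have disjoint interiors. Their common volume is $\omega\asymp m^{-3q}\ge\lambda^{-3/4}$.

Choose affine coordinates in which one of them is $[0,1]^d$ and $P\subseteq[0,\infty)^d$. A point $x\in(0,1]^d$ lies in the cap $\{z\in P:\sum_iz_i/x_i\le d\}$, whose original volume is at most $\omega e^d\prod_ix_i$. Put $\eta=(e^d\lambda\omega)^{-1}\lesssim\lambda^{-1/4}$. The set $\{x\in[0,1]^d:\prod_ix_i\le\eta\}$ has measure at least $\eta\log^{d-1}(1/\eta)/(d-1)!$. Summing over the vertices gives
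$$|P(1/\lambda)|\gtrsim m^q\lambda^{-1}\log^{d-1}\lambda,$$
and (2.3) completes the proof. ∎

### 6.2 Proof of Proposition 5.1

We first bound the largest empty cap, keeping the exact exponential rate.

**Lemma 6.1.** *Let $C$ be a convex body, $\Omega\subseteq C$ compact and $x\ge3d+1$. The probability that $\Omega$ contains an empty cap of volume at least $x/\lambda$ is $\lesssim\lambda|\Omega|\,x^{d-1}e^{-x}$.*

*Proof.* On this event, $\Omega$ contains an empty cap $B=C_y$ of volume exactly $x/\lambda$. Put $\varepsilon=1/x$ and
$$Z=\{z\in\mathbb R^d:|\langle z,\xi-\xi'\rangle|\le\varepsilon\text{ for all }\xi,\xi'\in B\}.$$
By John's theorem, $B$ lies in an ellipsoid of volume at most $d^d|B|$. Hence $|Z|\gtrsim\varepsilon^d/|B|=\lambda x^{-d-1}$.

Fix $\xi_0\in C$ with $\ell_y(\xi_0)=0$. Let $z\in Z$ and $y'=(1+\varepsilon)y+z$. Contracting a point $\xi\in C$ towards $\xi_0$ until it lies in $B$ shows that $|\langle z,\xi-\xi_0\rangle|\le\varepsilon\max(1,\ell_y(\xi))$. Consider the function
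$$f(\xi)=\langle y',\xi_0-\xi\rangle=(1+\varepsilon)\ell_y(\xi)+\langle z,\xi_0-\xi\rangle.$$
It satisfies $f>1$ on $C\setminus B$, $f\ge-\varepsilon$ on $B$, and $f(\xi_0)=0$. Since $\ell_{y'}=f-\min_Cf$, we get $f\le\ell_{y'}\le f+\varepsilon$. It follows that
$$\xi_0+(1-3\varepsilon)(B-\xi_0)\subseteq C_{y'}\subseteq B.$$
Thus $C_{y'}$ is empty, lies in $\Omega$, and has volume at least $(1-3\varepsilon)^dx/\lambda\ge(x-3d)/\lambda$.

Let $Y$ be the non-random set of all $y'$ with $C_{y'}\subseteq\Omega$ and $|C_{y'}|\ge(x-3d)/\lambda$. By (2.4), $|Y|\lesssim|\Omega|\lambda^2x^{-2}$. The measure of $\{y'\in Y:C_{y'}\text{ is empty}\}$ has expectation at most $|Y|e^{3d-x}$. On our event, this measure is $\gtrsim\lambda x^{-d-1}$. Markov's inequality gives the claim. ∎

*Proof of Proposition 5.1.* Constants may now depend on $M$ as well. By affine invariance and John's theorem, we may assume that $|C|=1$, that $\lambda=n$, and that $C$ contains the ball of radius $2r_0$ about the origin, where $r_0=r_0(d)>0$. Write $\Lambda=\log\log n$.

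*Step 1: arbitrary caps.* Let $X/n$ be the supremum of the volumes of empty caps. Apply Lemma 6.1 with $\Omega=C(x/n)$, together with (2.3) and Lemma 2.1. This gives
$$\mathbb P(X>x)\lesssim x^de^{-x}\log^{d-1}n,\qquad x\ge3d+1.$$
For $x=(d-1)\Lambda+d\log\Lambda+s$ with $s\ge0$, the bound is $\lesssim(1+s)^de^{-s}$. Hence
$$\big\|(X-(d-1)\Lambda)_+\big\|_C\lesssim\log\Lambda.\tag{6.1}$$
We always have $n(1-a_m)\le mX$. Indeed, $C\setminus Q_m$ is covered by at most $m$ empty caps, and if $|\hat C|=0$, then $C$ is covered by at most two. On $\{X>d\Lambda\}$ we have $X\le d\,(X-(d-1)\Lambda)$. By (6.1), this event contributes $O(\log\Lambda)$.

It remains to treat the event where $X\le d\Lambda$ and $a_m\le1$. For large $n$ we have $|\hat C|>0$ on this event, and $Q=Q_m$ satisfies
$$|Q\setminus C|\le|C\setminus Q|\le\eta:=Md\Lambda/n.$$

*Step 2: $Q$ has $d+1$ large facets.* For large $n$, the polytope $Q$ contains the ball of radius $r_0$ about the origin. Otherwise $C\setminus Q$ would contain a cap of width $r_0$ of the larger ball.

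Let $A_i$ be the areas and $u_i$ the outer unit normals of the facets of $Q$. For a unit vector $\theta$, the sum $\sum_iA_i\langle u_i,\theta\rangle_+$ is the area of the projection of $Q$ onto $\theta^\perp$, and so it is bounded below. Hence there is $\alpha=\alpha(d,M)>0$ such that, for every $\theta$, some facet has $A_i\ge\alpha$ and $\langle u_i,\theta\rangle>0$. Any $d$ unit vectors lie in a closed hemisphere. Therefore at least $d+1$ facets have area at least $\alpha$.

*Step 3: large facets cut off thin caps.* Let $F$ be such a facet, lying in $\{\langle u,\cdot\rangle=h\}$, and put $w=2^d\eta/\alpha$. For large $n$ we have $w\le r_0/2\le h/2$. The cone over $F$ with apex $0$ then meets the slab $\{h-w\le\langle u,\cdot\rangle\le h\}$ in volume at least $2^{1-d}\alpha w=2\eta$. At least $\eta$ of this volume belongs to $C$. So some section of $C$ inside the slab, parallel to $F$, has area at least $\eta/w=2^{-d}\alpha$.

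Suppose $F$ cuts off a cap of $C$ of width $w_0\ge w$. Consider the cone over this section with apex at a point of $C$ maximising $\langle u,\cdot\rangle$. Its part beyond $F$ has volume at least $2^{1-2d}\alpha w_0/d$. This volume is at most $|C\setminus Q|\le\eta$, so $w_0\lesssim\eta$. The same bound is trivial if $w_0<w$.

The support function of $C$ is at least $2r_0$ on unit vectors. Hence, for a suitable constant $c$, every cap cut off by a large facet lies in the non-random compact set
$$\Omega_0=C\setminus\operatorname{int}\big((1-c\eta)C\big),\qquad n|\Omega_0|\lesssim\Lambda.$$

*Step 4: conclusion.* Let $X_0/n$ be the supremum of the volumes of empty caps contained in $\Omega_0$. Lemma 6.1 gives $\mathbb P(X_0>x)\lesssim\Lambda x^{d-1}e^{-x}$ for $x\ge3d+1$, and so $\|X_0\|_C\lesssim\log\Lambda$. By Steps 2 and 3,
$$n(1-a_m)\le n|C\setminus Q|\le(m-d-1)X+(d+1)X_0.$$
Subtracting $\gamma_m\Lambda$ and using (6.1) completes the proof. ∎
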